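# Two Exact Cuboids in a Noisy Data Cube: A Graph-Free Proof of the Sensitivity Formula

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that two cuboids of a count data cube are released exactly, and that each has fewer cells than the base cuboid. Under induced neighbors, the worst-case sensitivity of the base cuboid is known to be $2\min\{p,q\}$, where $p$ and $q$ count the value combinations of the dimensions that belong only to the first cuboid and only to the second. The proofs we know extract cycles from a bipartite graph. We give a self-contained proof whose upper bound needs only a minimal subgrid and the observation that this subgrid is square. The same proof gives the exact sensitivity for any particular published counts. We also give a short proof that real-valued least-squares consistency with the two cuboids can be enforced in linear time. For independent zero-mean noise of equal positive variance, the result is unbiased and has smaller variance in every base cell.

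## 1. INTRODUCTION

*Differential privacy* [8] limits what an output reveals about one tuple. When some statistics are public, changing a single tuple may contradict them. Kifer and Machanavajjhala [13] therefore proposed comparing *induced neighbors*, which are minimally different tables that agree on the public statistics. The noise must then be scaled to the largest distance between two such tables.

The main result of the manuscript [1], its Lemma 4.2, determines this distance when the public statistics are one or two cuboids. Its proof builds a directed bipartite graph and takes an Eulerian walk. It splits the walk at a repeated vertex to get a weak bound, and then repeats the argument on components to get the tight one.

We replace all of this by one choice. Write deletions as $-$ and insertions as $+$ in a grid, and take a minimal subgrid with a $-$ in every row and a $+$ in every column. Counting shows that this subgrid is square and carries a set of moves that preserves both cuboids. The tight bound follows at once. The formula is not new, and our contribution is this proof.

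We prove the statement of [1] for arbitrary overlaps and cardinalities. The only case excluded is that in which one exact cuboid is as fine as the base cuboid. The formula as printed in [1] fails there, because no induced neighbors exist.

**Organization.** Section 2 fixes the definitions. Section 3 proves the sensitivity formula and refines it for given published counts. Section 4 proves the consistency theorem that [1] states without proof as its Theorem 6.1. Section 5 compares our argument with earlier ones, including the shortest we know, and Section 6 concludes. No proof below relies on a cited result.

## 2. BACKGROUND AND NOTATIONS

### 2.1 Data Cubes

A *fact table* is a finite multiset of tuples over dimensions $A_1,\dots,A_d$, each with a finite nonempty domain. A *cuboid* $C$ is given by a set $[C]$ of dimensions. It has one *cell* for each assignment of values to $[C]$, and the count $\mathsf c(a)$ of a cell $a$ is the number of tuples that match it. The *base cuboid* $C_{\mathsf{base}}$ uses all dimensions. For a set $\mathcal A'$ of dimensions, $\mathrm{size}(\mathcal A')$ is the product of their cardinalities, with $\mathrm{size}(\emptyset)=1$.

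The *background knowledge* is a set $\mathcal Q=\{C_1,C_2\}$ of cuboids released exactly. We allow $C_1=C_2$, which covers the case of one cuboid. We write a tuple, or a base cell, as $(s,u,v,w)$ by grouping its dimensions as follows.

| Coordinate | Dimensions | Number of values |
|---|---|---|
| $s$ | in both cuboids | not needed |
| $u$ | in $C_1$ only | $p=\mathrm{size}([C_1]-[C_2])$ |
| $v$ | in $C_2$ only | $q=\mathrm{size}([C_2]-[C_1])$ |
| $w$ | in neither | $r$ |

The cells of $C_1$ are the pairs $(s,u)$, and those of $C_2$ are the pairs $(s,v)$.

### 2.2 Induced Neighbors

A *move* deletes or inserts one tuple. The shortest way to turn $T$ into $T'$ is to delete the multiset $T-T'$ and insert the multiset $T'-T$. We call these the *moves from $T$ to $T'$*, treating repeated moves as distinct. Their number is the $L^1$ distance between the two base cuboids, and any subset of them can be applied to $T$.

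A set of moves is *balanced* if it has as many deletions as insertions in each cell of $C_1$ and in each cell of $C_2$. Equivalently, it leaves both cuboids unchanged.

**Definition 2.1.** *(Induced neighbors [13]) Two distinct tables are induced neighbors if the set of moves from one to the other is balanced and has no nonempty proper balanced subset.*

This is the notion used in the proof of Lemma 4.2 of [1].

**Definition 2.2.** *(Generic sensitivity) $S_{\mathcal Q}(C_{\mathsf{base}})$ is the largest $L^1$ distance between the base cuboids of two induced neighbors.*

The maximum ranges over all possible published counts. Corollary 3.3 treats the case in which these counts are fixed. Adding independent Laplace noise of scale $S_{\mathcal Q}(C_{\mathsf{base}})/\epsilon$ to the base cells makes induced neighbors $\epsilon$-indistinguishable [8, 13].

## 3. CALIBRATING NOISE IN TABLES

### 3.1 Estimating Generic Sensitivity

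We first recall the two-dimensional case. It is a special case of Theorem 3.2 and is not used in its proof.

**Lemma 3.1** ([13]). *For a table with two dimensions, each with at least two values, and $\mathcal Q=\{\{A_1\},\{A_2\}\}$, we have $S_{\mathcal Q}(C_{\mathsf{base}})=2\min\{|A_1|,|A_2|\}$.*

**Theorem 3.2** (Lemma 4.2 of [1]). *Suppose that every cuboid in $\mathcal Q$ has fewer cells than $C_{\mathsf{base}}$.*

*(i) If $\mathcal Q=\{C\}$, then $S_{\mathcal Q}(C_{\mathsf{base}})=2$.*

*(ii) If $\mathcal Q=\{C_1,C_2\}$, then*
$$S_{\mathcal Q}(C_{\mathsf{base}})=2\min\{\mathrm{size}([C_1]-[C_2]),\ \mathrm{size}([C_2]-[C_1])\}.$$

**Proof.** Part (i) is part (ii) with $C_1=C_2$. Let $m=\min\{p,q\}$.

*Upper bound.* Take two induced neighbors, and fix a value $s$ that occurs in one of their moves. In a $p\times q$ grid, write a $-$ at $(u,v)$ for each deletion of a tuple $(s,u,v,w)$, and a $+$ for each insertion. A position may receive several signs. By balance, every row and every column has as many $-$ as $+$.

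Call a nonempty subgrid *covered* if it has a $-$ in each of its rows and a $+$ in each of its columns. The rows and columns that contain signs form a covered subgrid. Take a minimal covered subgrid $U\times V$, and in it circle one $-$ in each row and one $+$ in each column.

Every column contains a circled $-$, since otherwise dropping that column would leave a covered subgrid. Likewise, every row contains a circled $+$. Hence $|U|\ge|V|\ge|U|$, and each row and column of $U\times V$ has exactly one circled sign of each kind. The circled moves are therefore balanced. By Definition 2.1 they are all the moves, and their number is $2|U|=2|V|\le 2m$.

*Lower bound.* Fix $s$, and label $m$ values of $u$ and $m$ values of $v$ by the integers modulo $m$. Choose values $w,w'$ of the last coordinate, distinct if $r\ge2$. Let
$$T=\{(s,i,i,w): i\in\mathbb Z_m\},\qquad T'=\{(s,i,i+1,w'): i\in\mathbb Z_m\}.\tag{1}$$
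These tables agree on both cuboids. The hypothesis says that $m\ge2$ or $r\ge2$, so they are disjoint and at distance $2m$.

Suppose a balanced subset of the moves deletes the tuples with $i\in J$ and inserts those with $i\in J'$. Balance in $C_1$ gives $J=J'$, and balance in $C_2$ gives $J=J'+1$. So $J=J+1$, which makes $J$ empty or all of $\mathbb Z_m$. Thus $T$ and $T'$ are induced neighbors. $\square$

The hypothesis cannot be removed. A cuboid with as many cells as $C_{\mathsf{base}}$ determines the table, so there are no induced neighbors at all.

**Example 3.1.** *The following eight moves are balanced, and the whole grid is covered. Parentheses show one way to circle the signs.*
$$
\begin{array}{c|ccc}
 & v_1 & v_2 & v_3\\ \hline
u_1 & (-) & (+) & \\
u_2 & (+) & (-)\ \ - & (+)\\
u_3 & & + & (-)
\end{array}
$$
*Row $u_3$ has no circled $+$ and can be dropped. Column $v_3$ then has no circled $-$ and can be dropped too. The four circled moves that remain are balanced, so the eight moves do not join induced neighbors.*

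### 3.2 Sensitivity for Given Counts

Fix published counts that come from some table, and call a table *feasible* if it has these counts. Let $p_s$ be the number of nonzero cells $(s,u)$ of $C_1$, and $q_s$ the number of nonzero cells $(s,v)$ of $C_2$.

**Corollary 3.3.** *Let $k=\max_s\min\{p_s,q_s\}$. If $k=0$ or $k=r=1$, only one table is feasible. Otherwise, the largest distance between feasible induced neighbors is $2k$.*

**Proof.** If $k=0$, the table is empty. If $k=r=1$, then for each $s$ the tuples lie in a single row or a single column of the grid, and the published counts determine them.

In the other cases, consider the upper bound above. Each row and column of $U\times V$ contains a deleted tuple, so its published count is nonzero. Hence $|U|=|V|\le k$.

For the lower bound, choose $s$ attaining $k$, and build (1) with $k$ in place of $m$, using nonzero rows and columns. Subtract the cuboids of $T$ from the published counts. The remaining counts are nonnegative, and for each value of the shared coordinate their totals in $C_1$ and $C_2$ agree. For each such value, pair the remaining units of $C_1$ with those of $C_2$ arbitrarily, and give each pair any $w$. Adding the resulting tuples to both $T$ and $T'$ makes the tables feasible and does not change the moves between them. $\square$

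**Example 3.2.** *In the running example of [1], let $C_1=\{\mathsf{Age}\}$ and $C_2=\{\mathsf{Salary}\}$. Then $p=7$, $q=5$ and $r=2$, so the worst-case sensitivity is $10$. Only four ages and three salaries occur in that table, so the sensitivity for its published counts is $6$.*

## 4. CONSISTENCY AND NOISE

Let $\tilde{\mathsf c}=\mathsf c+\eta$ be the noisy base cuboid. We assume that the entries of $\eta$ are independent, with mean zero and common variance $\sigma^2\in(0,\infty)$, as they are for Laplace noise. As in [1], we seek the real-valued measure $\hat{\mathsf c}$ that minimizes $\|\hat{\mathsf c}-\tilde{\mathsf c}\|_2^2$ subject to having the published counts on $C_1$ and $C_2$.

Let $\Delta_1(s,u)$ be the published count of the cell $(s,u)$ minus the sum of $\tilde{\mathsf c}$ over its base cells. Define $\Delta_2(s,v)$ in the same way, and let
$$\Delta_0(s)=\sum_u\Delta_1(s,u)=\sum_v\Delta_2(s,v).$$
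The two sums agree because each is the true total at $s$ minus the noisy total at $s$.

**Theorem 4.1** (Theorem 6.1 of [1], made explicit). *For one or two exact cuboids, the unique optimal solution is*
$$\hat{\mathsf c}(s,u,v,w)=\tilde{\mathsf c}(s,u,v,w)+\frac{\Delta_1(s,u)}{qr}+\frac{\Delta_2(s,v)}{pr}-\frac{\Delta_0(s)}{pqr}.\tag{2}$$
*It can be computed with a number of arithmetic operations linear in the number of base cells. Under the noise assumption above, every base cell $a$ satisfies*
$$\mathrm E[\hat{\mathsf c}(a)]=\mathsf c(a),\qquad \mathrm{Var}[\hat{\mathsf c}(a)]=\Big(1-\frac{p+q-1}{pqr}\Big)\sigma^2<\sigma^2 .$$

**Proof.** Define $\hat{\mathsf c}$ by (2). One pass over the base cells computes the $\Delta$'s, and a second evaluates (2).

Summing the correction $\hat{\mathsf c}-\tilde{\mathsf c}$ over $(v,w)$ gives $\Delta_1(s,u)+\Delta_0(s)/p-\Delta_0(s)/p=\Delta_1(s,u)$. So $\hat{\mathsf c}$ is consistent with $C_1$, and by symmetry with $C_2$.

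Let $Z$ be the space of vectors that sum to zero on every cell of $C_1$ and of $C_2$. The correction is a function of $(s,u)$ plus a function of $(s,v)$, so it is orthogonal to $Z$. Every consistent measure is $\hat{\mathsf c}+z$ with $z\in Z$, and its cost is $\|\hat{\mathsf c}-\tilde{\mathsf c}\|_2^2+\|z\|_2^2$. This proves optimality and uniqueness.

Finally, $\eta=(\hat{\mathsf c}-\mathsf c)+(\tilde{\mathsf c}-\hat{\mathsf c})$, with the first term in $Z$ and the second orthogonal to $Z$. Hence $\hat{\mathsf c}-\mathsf c=\Pi\eta$, where $\Pi$ is the orthogonal projection onto $Z$. This error has mean zero and covariance $\sigma^2\Pi\Pi^{\top}=\sigma^2\Pi$. Each $\Delta$ is minus a sum of entries of $\eta$, so the coefficient of $\eta(a)$ in (2) is
$$\Pi_{aa}=1-\frac1{qr}-\frac1{pr}+\frac1{pqr}=1-\frac{p+q-1}{pqr}.\qquad\square$$

## 5. RELATED WORK

**Sensitivity.** The two-dimensional formula is due to Kifer and Machanavajjhala [13], and its extension to data cubes is from [1]. The tables (1) are the usual cyclic example, also used in [1]. He, Machanavajjhala and Ding [12] obtain sensitivity formulas for known marginals under a different, policy-based neighbor relation.

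In algebraic statistics, the differences between induced neighbors form a *Graver basis*. For two-way tables, this basis consists of alternating loops [6]; see also [11]. Bernstein and O'Neill [4] describe the Graver bases of all unimodular hierarchical models, a class that includes two cuboids. The formula of Theorem 3.2 can also be derived from these descriptions.

**Comparison of proofs.** The shortest earlier argument we know is the basic step of flow decomposition [9], which already improves on the Eulerian walk of [1]. It orients the moves as arcs of a bipartite multigraph and follows arcs until a vertex first repeats. It then discards the initial segment, checks that the remaining simple cycle is balanced, and bounds its length by alternation between the two sides.

Our argument needs no orientation, walk or cycle. The single count $|U|\ge|V|\ge|U|$ gives both the balance of the selected moves and the bound on their number. The saving over [1] is substantial. The saving over the flow argument is smaller, since that argument is also short, and both end up selecting the moves of a cycle.

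The principle behind our choice is standard: a minimal nonempty set closed under a map is mapped onto itself. A version for product sets appears in the minimal curb sets of Basu and Weibull [3]. We are not aware of an earlier use of it for this bound.

**Consistency.** Least-squares adjustment of a table to known margins goes back to Deming and Stephan [5], and Ding et al. [7] enforce consistency among noisy cuboids. Gao, Gong and Yu [10] obtain unbiased releases by projecting noise onto the null space of the invariants. Awan et al. [2] give inclusion–exclusion formulas for projections onto fixed margins. Section 4 specializes these known ideas, and replaces the Lagrange multipliers and the linear system of [1] by a direct check.

## 6. CONCLUSIONS

For one or two exact cuboids, each coarser than the base cuboid, the sensitivity formula follows from the fact that a minimal covered subgrid is square. The same argument gives the sensitivity for given published counts, and a single explicit correction enforces consistency. We make no claim about three or more exact cuboids, or about the partially released cuboids and graph data also discussed in [1].

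## 7. REFERENCES

[1] *Background Knowledge in Differential Privacy: Exact Cuboids in a Noisy Data Cube.* Manuscript.

[2] J. Awan, A. Edwards, P. Bartholomew, and A. Sillers. Best linear unbiased estimate from privatized contingency tables. arXiv:2409.04387.

[3] K. Basu and J. W. Weibull. Strategy subsets closed under rational behavior. *Economics Letters*, 36(2):141–146, 1991.

[4] D. I. Bernstein and C. O'Neill. Unimodular hierarchical models and their Graver bases. arXiv:1704.09018.

[5] W. E. Deming and F. F. Stephan. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Annals of Mathematical Statistics*, 11(4):427–444, 1940.

[6] P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*, 26(1):363–397, 1998.

[7] B. Ding, M. Winslett, J. Han, and Z. Li. Differentially private data cubes: optimizing noise sources and consistency. In *SIGMOD*, 2011.

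[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, pages 265–284, 2006.

[9] L. R. Ford and D. R. Fulkerson. *Flows in Networks.* Princeton University Press, 1962.

[10] J. Gao, R. Gong, and F.-Y. Yu. Subspace differential privacy. In *AAAI*, 2022. arXiv:2108.11527.

[11] H. Hara and A. Takemura. Connecting tables with zero-one entries by a subset of a Markov basis. arXiv:0908.4461.

[12] X. He, A. Machanavajjhala, and B. Ding. Blowfish privacy: tuning privacy-utility trade-offs using policies. In *SIGMOD*, 2014. arXiv:1312.3913.

[13] D. Kifer and A. Machanavajjhala. No free lunch in data privacy. In *SIGMOD*, pages 193–204, 2011.
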